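\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\upshape(\roman*),leftmargin=*,itemsep=0pt}

\newcommand{\X}{\mathscr{X}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\Lc}{\mathscr{L}}
\newcommand{\Tc}{\mathscr{T}}
\newcommand{\Rc}{\mathscr{R}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uex}{\overline{E}}
\newcommand{\uP}{\overline{P}}
\newcommand{\prof}[1]{\langle#1\rangle}

\title{The Computational Content of Imprecise Prequential Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

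\begin{document}

\begin{abstract}
A record \((I_1,x_1,I_2,x_2,\dots)\) of interval forecasts and binary outcomes is game-random if no effective betting strategy succeeds on it. We ask for which intervals \(J\) an algorithm can turn such a record into a \(J\)-random sequence. Up to closure, this is always possible for the intervals that finite decision trees can build from the limit points of the forecasts. For every closed set of limit points that avoids \(0\) and \(1\), some record allows nothing else. For stationary rational forecasts, we determine exactly when every \(I\)-random sequence computes a \(J\)-random one. Inside \((0,1)\), all precise forecasts are equivalent in this sense, but an imprecise forecast is equivalent only to itself and its mirror image: every other conversion strictly increases the odds ratio between the endpoints. The main step is a proof that procedures that may wait forever do no better than finite ones.
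\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider a forecaster who, before each of the binary outcomes \(x_1,x_2,\dots\), announces an interval \(I_n\subseteq[0,1]\) for the probability that \(x_n=1\). On the prequential view \cite{DV}, he should be judged on the record \((I_1,x_1,I_2,x_2,\dots)\) alone. Building on work by Vovk and Shen \cite{VS}, Persiau and de Cooman \cite{PdC} defined what it means for this record to be \emph{game-random}. They end by asking whether the intervals in such a record can be read as mere bounds on precise forecasts.

Behind that question is one that runs through the whole subject: does imprecision belong to the data, or only to our description of them? De Cooman and De Bock \cite{dCDB} found sequences that are random for an interval but for no computable model with less imprecision, while Ref.~\cite{PDBdC} shows that a non-computable precise model can replace the interval. Both results keep the outcomes fixed and vary the model. The prequential setting suggests a much harder test. A second forecaster may watch the record, define new outcomes from it by any algorithm he likes, and issue his own forecasts for them as he goes. Which forecasts can he get away with?

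With a precise coin he can simulate any computable coin: the sequences that are random for computable atomless measures all have Martin-L\"of random Turing degree \cite{ZL,Kautz}. Here, we answer the question for intervals.

Our main result, Theorem~\ref{thm:main}, is that the answer is governed by the set \(\Lc\) of limit points of the forecasts. Let \(\Tc(\Lc)\) be the set of intervals that finite decision trees over \(\Lc\) can approximately guarantee. Up to closure, every game-random record computes random sequences for all of \(\Tc(\Lc)\), however its forecasts were produced. And for every closed \(\Lc\) that avoids \(0\) and \(1\), some record computes no random sequence for any other interval.

For rational intervals \(I\subseteq(0,1)\) and \(J\), it follows that every \(I\)-random sequence computes a \(J\)-random one if and only if \(J\in\Tc(\{I\})\), and that a single truth-table reduction then does the job (Theorem~\ref{thm:stationary}). The resulting order is rigid: inside \((0,1)\), an imprecise \(I=[p,q]\) is equivalent only to itself and to \([1-q,1-p]\) (Corollary~\ref{cor:equivalence}). So, up to swapping \(0\) and \(1\), \emph{every imprecise forecast defines its own kind of randomness}. We also settle the closing question of Ref.~\cite{PdC}. A game-random precise refinement always exists, but in general it cannot be computed from the record (Section~\ref{sec:refinement}).

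The closest earlier work concerns finite strings. A stationary interval forecast describes a Santha--Vazirani source, from which no function of finitely many bits extracts an almost unbiased bit \cite{SV,RVW}. Beigi, Etesami and Gohari \cite{BEG} studied the pairs of smallest and largest probabilities that such functions achieve, by the recursion that we use in Section~\ref{sec:trees}, and they found the boundary curve for symmetric intervals. Such results concern total functions. A Turing reduction may be chosen after the sequence, and may diverge on almost every sequence for many of the measures compatible with the forecasts. Partial reductions are also the obstacle in the non-extraction theorems for effective dimension \cite{Miller,GM}, and our forcing construction follows the general plan of Miller's \cite{Miller}. An exact classification needs more than a non-extraction bound, however. We have to show that waiting brings no advantage at all, although the finite optimum is not explicitly known. We do so by adapting the method of doubling variables from the theory of viscosity solutions \cite{CIL}.

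The paper is organised as follows. Section~\ref{sec:prelim} recalls what we need from Ref.~\cite{PdC}, and Section~\ref{sec:trees} states the main theorem. Its positive half is proved in Section~\ref{sec:positive}, and its negative half in Sections~\ref{sec:waiting} and~\ref{sec:negative}. We draw the consequences in Section~\ref{sec:comparison}. One calculus lemma is deferred to Appendix~\ref{sec:appendix}.

\section{Interval Forecasts and Prequential Randomness}\label{sec:prelim}

\subsection{Forecasts and Their Profiles}
Let \(\X\coloneqq\{0,1\}\). A \emph{forecast} is a non-empty closed interval \(I\subseteq[0,1]\). Identified with their pairs of endpoints, the forecasts form a compact metric space \(\I\). A forecast is \emph{rational} if its endpoints are, \emph{precise} if it is a singleton, and \emph{interior} if it is included in \((0,1)\). For a \emph{gamble} \(f\colon\X\to\R\), let
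\[
E_p(f)\coloneqq pf(1)+(1-p)f(0)\quad\text{and}\quad\uex_I(f)\coloneqq\max_{p\in I}E_p(f).
\]
The maximum is attained at an endpoint of \(I\), and is continuous in \((I,f)\). The functional \(\uex_I\) is monotone, subadditive and non-negatively homogeneous, and it commutes with adding constants.

The \emph{profile} of \(I\) is the pair \(\prof{I}\coloneqq(1-\min I,\max I)\) of the upper probabilities of \(0\) and \(1\). We index the coordinates of pairs by superscripts, as in \(z=(z^0,z^1)\). Then
\begin{equation}\label{eq:profile}
\uex_I(f)=f(1-y)+\prof{I}^y\bigl(f(y)-f(1-y)\bigr)\quad\text{whenever }f(y)\geq f(1-y).
\end{equation}
Pairs are ordered coordinatewise, so \(I\subseteq J\) if and only if \(\prof{I}\leq\prof{J}\). We write \(|z|\) for the Euclidean norm and \(\|z\|\) for the maximum norm, and \(z+t\) adds the real number \(t\) to both coordinates. The \emph{corners} \(e_0\coloneqq(1,0)\) and \(e_1\coloneqq(0,1)\) are the profiles of \(\{0\}\) and \(\{1\}\). For two pairs \(z_0\) and \(z_1\), we denote by \(\uex_I(z_\bullet)\) the pair whose coordinate \(y\) is the upper expectation of the gamble \(x\mapsto z_x^y\). Expressions such as \(E_p(G(z_\bullet))\) are read in the same way.

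\subsection{Game-Randomness}
A \emph{path} is an infinite sequence of outcomes. A \emph{prequential path} is an infinite sequence \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) of rational forecasts and outcomes. Its prefixes \(\upsilon_{1:n}=(I_1,x_1,\dots,I_n,x_n)\) are \emph{prequential situations}, and \(\square\) is the empty one. Either object is \emph{non-degenerate} if it has no step with \(I_n=\{1-x_n\}\). A real map \(F\) on the prequential situations is a \emph{superfarthingale} if
\begin{equation}\label{eq:super}
\uex_I(F(vI\,\cdot))\leq F(v)
\end{equation}
for all \(v\) and all rational \(I\), and a \emph{test} superfarthingale if moreover \(F\geq0\) and \(F(\square)=1\). It is \emph{lower semicomputable} if it is the pointwise limit of a non-decreasing recursive sequence of rational maps.

\begin{definition}[\cite{PdC}]
A prequential path is \emph{game-random} if it is non-degenerate and every lower semicomputable test superfarthingale is bounded on it. For a rational forecast \(J\), a path \(\omega\) is \emph{\(J\)-random} if \((J,\omega_1,J,\omega_2,\dots)\) is game-random.
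\end{definition}

For interior \(J\), this is Martin-L\"of randomness for the stationary forecast \(J\) \cite[Theorem~7]{PdC}. If \(J\) contains an outcome \(y\), then the constant path \((y,y,\dots)\) is \(J\)-random, because \(F(vJy)\leq F(v)\) for every superfarthingale \(F\). We use two further results; the second is a special case of the cited frequency theorem.

\begin{theorem}[{\cite[Theorems~8 and~11]{PdC}}]\label{thm:known}\leavevmode
\begin{enumerate}
\item There is a lower semicomputable test superfarthingale \(U\) such that a non-degenerate prequential path is game-random if and only if \(U\) is bounded on it.
\item If \(\omega\) is \(J\)-random, \(m_1<m_2<\cdots\) is recursive and \(y\in\X\), then the relative frequency of \(y\) among \(\omega_{m_1},\dots,\omega_{m_n}\) has limit superior at most \(\prof{J}^y\).
\end{enumerate}
\end{theorem}

For a binary string \(w\), we write \(U_J(w)\coloneqq U(J,w_1,\dots,J,w_{|w|})\).

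Throughout, `computes' refers to Turing reducibility. Concretely, a \emph{functional} is a recursive map \(\Phi\) from prequential situations to binary strings that preserves the prefix order. A prequential path \(\upsilon\) computes a path \(\omega\) if, for some functional \(\Phi\), the strings \(\Phi(\upsilon_{1:n})\) are prefixes of \(\omega\) of unbounded length.

\section{Decision Trees and Spectra}\label{sec:trees}

We attach two closed subsets of \(\I\) to a prequential path. One records the forecasts that it keeps using, and the other those that it can simulate.

\begin{definition}
The \emph{limit set} \(\Lc(\upsilon)\) of a prequential path \(\upsilon\) is the set of all limits of subsequences of its forecasts. Its \emph{spectrum} \(\Sigma(\upsilon)\) is the closure of the set of rational forecasts \(J\) such that \(\upsilon\) computes a \(J\)-random path.
\end{definition}

A \emph{decision tree} over a non-empty set \(\Lc\subseteq\I\) is a finite rooted tree \(\tau\) in which every internal node \(t\) has two children \(t0,t1\) and a label \(I_t\in\Lc\), and every leaf has a label in \(\X\). We think of it as a way to produce one outcome: at \(t\), observe an outcome \(x\) with forecast \(I_t\) and move to \(tx\). For a gamble \(f\), let
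\[
V_t(f)\coloneqq f(y)\text{ at a leaf with label }y,\qquad V_t(f)\coloneqq\uex_{I_t}(V_{t\,\cdot}(f))\text{ at an internal node.}
\]
Each \(V_t\) is monotone, subadditive and non-negatively homogeneous, and commutes with adding constants. Its values on the indicators of \(0\) and \(1\) therefore form the profile of a forecast, and by Equation~\eqref{eq:profile}, \(V_t\) is the upper expectation for that forecast. At the root, we denote this forecast by \(J_\tau\), and we call \(\prof{J_\tau}\) a \emph{tree profile}. So the tree profiles are what we get from the two corners by repeatedly applying the operations \((z_0,z_1)\mapsto\uex_I(z_\bullet)\), \(I\in\Lc\).

\begin{definition}
The set \(\Tc(\Lc)\) consists of the forecasts \(J\) such that, for every \(\eta>0\), some decision tree \(\tau\) over \(\Lc\) has \(\prof{J_\tau}\leq\prof{J}+\eta\).
\end{definition}

This set is closed, and contains all forecasts that include one of its elements. It includes \(\Lc\), and contains every forecast that is not interior. If \(\Lc\) contains a precise interior forecast \(\{p\}\), then \(\Tc(\Lc)=\I\). Indeed, take the full tree of depth \(n\) over \(\{p\}\) and change its leaf labels from \(0\) to \(1\) one at a time. Then \(J_\tau\) is precise and moves from \(0\) to \(1\) in steps of at most \(\max\{p,1-p\}^n\).

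We measure how far a pair \(z\in\R^2\) is from being attained by
\[
d(z)\coloneqq\inf_\tau\max_{y\in\X}\bigl(\prof{J_\tau}^y-z^y\bigr),
\]
where \(\tau\) ranges over the decision trees over \(\Lc\). So \(J\in\Tc(\Lc)\) if and only if \(d(\prof{J})\leq0\).

\begin{lemma}\label{lem:d}
The map \(d\) is non-increasing, \(d(z+t)=d(z)-t\), \(|d(z)-d(z')|\leq\|z-z'\|\), and \(d\leq0\) at both corners. Moreover,
\begin{equation}\label{eq:d}
d(\uex_I(z_\bullet))\leq\uex_I(d(z_\bullet))\quad\text{for all }I\in\Lc\text{ and }z_0,z_1\in\R^2.
\end{equation}
\end{lemma}

\begin{proof}
The first sentence is immediate from the definition. For \(\eta>0\) and \(x\in\X\), choose a tree \(\tau_x\) with \(\prof{J_{\tau_x}}\leq z_x+d(z_x)+\eta\). Join these trees under a root with label \(I\). By monotonicity and subadditivity, the profile of the new tree is at most \(\uex_I(z_\bullet)+\uex_I(d(z_\bullet))+\eta\).
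\end{proof}

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item Every game-random prequential path \(\upsilon\) satisfies \(\Tc(\Lc(\upsilon))\subseteq\Sigma(\upsilon)\).
\item For every non-empty closed set \(\Lc\subseteq\I\) of interior forecasts, there is a game-random prequential path \(\upsilon\) with \(\Lc(\upsilon)=\Lc\) and \(\Sigma(\upsilon)=\Tc(\Lc)\). If \(\Lc\) is a finite set of rational forecasts, all forecasts in \(\upsilon\) can be taken in \(\Lc\).
\end{enumerate}
\end{theorem}

Neither part assumes any computability of the forecasts or of \(\Lc\). The theorem also covers a second forecaster who varies his forecasts as he goes.

\begin{corollary}\label{cor:second}
If the path \(\upsilon\) of Theorem~\ref{thm:main}(ii) computes a game-random prequential path \(\upsilon'\), then \(\Lc(\upsilon')\subseteq\Tc(\Lc)\).
\end{corollary}

\begin{proof}
We have \(\Lc(\upsilon')\subseteq\Tc(\Lc(\upsilon'))\subseteq\Sigma(\upsilon')\subseteq\Sigma(\upsilon)=\Tc(\Lc)\).
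\end{proof}

\section{What Can Be Computed}\label{sec:positive}

\begin{lemma}\label{lem:translate}
Let \(J\) be an interior rational forecast. Let \(\tau_1,\tau_2,\dots\) be a recursive sequence of decision trees over the rational forecasts, none of them a single leaf, with \(\prof{J_{\tau_k}}\leq\prof{J}+2^{-k}\). If \(\upsilon\) is game-random and the label of each internal node includes \(I_n\) for infinitely many of the forecasts \(I_n\) in \(\upsilon\), then \(\upsilon\) computes a \(J\)-random path.
\end{lemma}

\begin{proof}
The algorithm starts at the root of \(\tau_1\). When it is at an internal node \(t\) and reads \((I,x)\), it moves to \(tx\) if \(I\subseteq I_t\), and stays at \(t\) otherwise. On reaching a leaf of \(\tau_k\), it writes the label of that leaf and goes to the root of \(\tau_{k+1}\). On input \(\upsilon\), it writes an infinite path \(\omega\).

Let \(C\coloneqq1/\min_y\prof{J}^y\). For gambles \(f\geq0\), Equation~\eqref{eq:profile} gives \(\max f\leq C\uex_J(f)\) and
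\[
\uex_{J_{\tau_k}}(f)\leq\uex_J(f)+2^{-k}\max f\leq(1+C2^{-k})\uex_J(f).
\]
So \(T(w)\coloneqq U_J(w)\prod_{k=1}^{|w|}(1+C2^{-k})^{-1}\) satisfies \(\uex_{J_{\tau_k}}(T(w\,\cdot))\leq T(w)\) for \(k=|w|+1\).

Suppose that, after reading \(v\), the algorithm has written \(w\) and is at node \(t\). Let \(F(v)\coloneqq T(w)\) if \(t\) is a root, and \(F(v)\coloneqq V_t(T(w\,\cdot))\) otherwise. In both cases, \(F(v)\geq V_t(T(w\,\cdot))\). If \(I\not\subseteq I_t\), then \(F(vIx)=F(v)\). If \(I\subseteq I_t\), then \(F(vIx)=V_{tx}(T(w\,\cdot))\), also when \(tx\) is a leaf, and so
\[
\uex_I(F(vI\,\cdot))\leq V_t(T(w\,\cdot))\leq F(v).
\]
Hence, \(F\) is a test superfarthingale. It is lower semicomputable, because \(T\) is and the \(V_t\) are monotone, continuous and uniformly recursive on rational gambles. So \(F\) is bounded on \(\upsilon\), and \(T\) is bounded on \(\omega\). The product \(\prod_k(1+C2^{-k})\) converges, so \(U_J\) is bounded on \(\omega\) too.
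\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let \(J^*\in\Tc(\Lc(\upsilon))\). If \(J^*\) contains \(0\) or \(1\), it is a limit of rational forecasts that do so too, and these have constant random paths. Otherwise, \(J^*\) is a limit of interior rational forecasts \(J\) whose profile exceeds \(\prof{J^*}\) in both coordinates. For such a \(J\), some tree over \(\Lc(\upsilon)\) has a profile that is smaller than \(\prof{J}\) in both coordinates, and this tree is not a single leaf. By continuity, we can enlarge each internal label to a rational interval that is a neighbourhood of it in \([0,1]\), and keep the profile below \(\prof{J}\). Each new label includes infinitely many forecasts of \(\upsilon\). Now apply Lemma~\ref{lem:translate} with every \(\tau_k\) equal to this tree.
\end{proof}

\section{Waiting Does Not Help}\label{sec:waiting}

In this section and the next, \(\Lc\) is a non-empty closed set of interior forecasts. We fix recursive sets \(\Rc_1\supseteq\Rc_2\supseteq\cdots\) of interior rational forecasts whose closures have intersection \(\Lc\); they need not be uniformly recursive. If \(\Lc\) is a finite set of rational forecasts, we take \(\Rc_j\coloneqq\Lc\). In general, take the rational forecasts whose pair of endpoints lies in a closed dyadic square of side \(2^{-j}\) that meets \(\Lc\), and drop finitely many \(j\).

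\subsection{Upper Probabilities}
A \emph{\(j\)-extension} of a prequential situation \(v\) adds zero or more steps to \(v\), all with forecasts in \(\Rc_j\). A \emph{\(j\)-policy} \(\pi\) from \(v\), with horizon \(n\), assigns to each binary string \(w\) of length less than \(n\) a forecast \(I_w\in\Rc_j\) and an endpoint \(p_w\) of \(I_w\). It generates a random \(j\)-extension \(v_\pi\) of \(v\) in \(n\) steps: after the new outcomes \(w\), append \(I_w\) and an outcome that is \(1\) with probability \(p_w\). We write \(P_\pi\) and \(E_\pi\) for the resulting probability and expectation.

Call a set \(W\) of prequential situations \emph{open} if it contains all extensions of its elements, and let
\[
\uP_j(W|v)\coloneqq\sup_\pi P_\pi(v_\pi\in W),
\]
where \(\pi\) ranges over the \(j\)-policies from \(v\). This equals \(1\) for \(v\in W\), and is non-increasing in \(j\). Prolonging a policy cannot decrease \(P_\pi(v_\pi\in W)\), so any finitely many policies can be given a common horizon. Splitting off the first step therefore gives
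\begin{equation}\label{eq:recursion}
\uP_j(W|v)=\sup_{I\in\Rc_j}\uex_I\bigl(\uP_j(W|vI\,\cdot)\bigr).
\end{equation}

A \emph{\(j\)-superfarthingale from \(v\)} is a non-negative map \(Y\) on the \(j\)-extensions of \(v\) that satisfies Equation~\eqref{eq:super} there for all \(I\in\Rc_j\). By Equation~\eqref{eq:recursion}, \(\uP_j(W|\,\cdot)\) is one. Any such \(Y\) is a supermartingale under every \(j\)-policy, so \(E_\pi(Y(v_\pi))\leq Y(v)\). In particular,
\begin{equation}\label{eq:least}
\uP_j(W|v)\leq Y(v)\quad\text{if }Y\geq1\text{ on the \(j\)-extensions of \(v\) in }W.
\end{equation}

\subsection{Waiting Schemes}
We now model a procedure that produces one outcome, but need not halt.

\begin{definition}
A \emph{waiting scheme} of level \(j\) is a triple \((v,W_0,W_1)\), where \(W_0\) and \(W_1\) are disjoint open sets and \(\uP_j(W_0\cup W_1|u)=1\) for all \(j\)-extensions \(u\) of \(v\). For such \(u\), let
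\[
z(u)\coloneqq\bigl(\uP_j(W_0|u),\uP_j(W_1|u)\bigr).
\]
The \emph{profile} of the scheme is \(z(v)\).
\end{definition}

Only the \emph{upper} probability of halting has to be \(1\). Some policies may make the scheme run forever with probability close to \(1\), so cutting it off at a large depth need not approximate its profile.

Each \((u,W_0,W_1)\) is again a waiting scheme. Also, \(z(u)=e_y\) for \(u\in W_y\), and \(\uex_I(z(uI\bullet))\leq z(u)\) for all \(I\in\Rc_j\). Let \(\Sc_j\) be the closure of the set of profiles of all waiting schemes of level at least \(j\), and let \(\Sc\coloneqq\bigcap_j\Sc_j\). These are compact subsets of \([0,1]^2\) that contain both corners. By compactness, a strict inequality for a continuous function that holds on \(\Sc\cap K\), with \(K\) closed, also holds on \(\Sc_j\cap K\) for all large \(j\).

The next lemma says that at a point where \(\Sc\) is touched from below by a smooth curve, there must be a step that really moves. The reason is that a scheme that starts near such a point and takes only tiny steps is trapped there with high probability, whatever the policy.

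\begin{lemma}\label{lem:trap}
Assume that \(\Lc\) contains no precise forecast. Let \(G\) be twice continuously differentiable on a neighbourhood of \([0,1]^2\), and let \(z^*\in\Sc\) minimise \(G\) over \(\Sc\). If \(z^*\) is not a corner and both partial derivatives of \(G\) are positive at \(z^*\), then there are \(I\in\Lc\) and \(z_0,z_1\in\Sc\), not both equal to \(z^*\), such that \(\uex_I(z_\bullet)\leq z^*\).
\end{lemma}

\begin{proof}
After adding \(|z-z^*|^2\) to \(G\), we may assume that the minimiser is unique. There is some \(\delta>0\) such that, for large \(j\), all forecasts in \(\Rc_j\) have width at least \(\delta\). Lemma~\ref{lem:local} in Appendix~\ref{sec:appendix} provides a closed square \(B\) centred at \(z^*\) and a continuous, strictly increasing transform \(H\) of \(G\) such that
\begin{equation}\label{eq:local}
\uex_I(H(z_\bullet))\leq H(z)\quad\text{if }z,z_0,z_1\in B,\ \uex_I(z_\bullet)\leq z\text{ and \(I\) has width at least }\delta.
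\end{equation}
By adding a constant, we arrange that \(H(z^*)=0\).

Assume that the conclusion fails. Then \(z^*\) has an open neighbourhood \(B'\subseteq B\), containing no corner, such that for all large \(j\),
\begin{equation}\label{eq:small}
z\in B',\ \ z_0,z_1\in\Sc_j,\ \ I\in\Rc_j,\ \ \uex_I(z_\bullet)\leq z\quad\Longrightarrow\quad z_0,z_1\in B.
\end{equation}
Otherwise, we could take a convergent sequence of counterexamples with \(z\to z^*\) and \(j\to\infty\), and its limit would satisfy the conclusion.

Choose \(\gamma>0\) such that \(H>3\gamma\) on the compact set \(\Sc\setminus B'\). Take \(j\) so large that the width bound and Equation~\eqref{eq:small} hold, that \(H>3\gamma\) on \(\Sc_j\setminus B'\), and that \(H>-\gamma\) on \(\Sc_j\). Since \(z^*\in\Sc_j\), there is a waiting scheme \((v,W_0,W_1)\) of some level \(i\geq j\) with \(H(z(v))<\gamma\). For the \(i\)-extensions \(u\) of \(v\), let
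\[
Y(u)\coloneqq\min\Bigl\{1,\frac{H(z(u))+\gamma}{4\gamma}\Bigr\}\geq0.
\]
Then \(Y(u)=1\) whenever \(z(u)\notin B'\), and in particular on \(W_0\cup W_1\). Equation~\eqref{eq:super} is trivial where \(Y(u)=1\), and elsewhere it follows from Equations~\eqref{eq:small} and~\eqref{eq:local}. So \(Y\) is an \(i\)-superfarthingale from \(v\), and Equation~\eqref{eq:least} gives the contradiction \(1=\uP_i(W_0\cup W_1|v)\leq Y(v)<1/2\).
\end{proof}

We will twice use the potential
\[
\Psi(z)\coloneqq z^0+z^1-\tfrac14|z|^2.
\]
On \([0,1]^2\), its values lie in \([0,3/2]\) and its partial derivatives are at least \(1/2\). Expanding this quadratic around \(z\in[0,1]^2\), we find for any random pair \(Z\) with finitely many values that
\begin{equation}\label{eq:Psi}
E(Z)\leq z\quad\Longrightarrow\quad E(\Psi(Z))\leq\Psi(z)-\tfrac14E\bigl(|Z-z|^2\bigr).
\end{equation}

\begin{proposition}\label{prop:waiting}
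If \(\Lc\) contains no precise forecast, then \(d\leq0\) on \(\Sc\).
\end{proposition}

\begin{proof}
Assume that \(D\coloneqq\max_{\Sc}d>0\), and consider
\[
\Theta(z,s)\coloneqq d(s)-\frac D3\Psi(z)-\frac1D|z-s|^2\quad\text{for }z\in\Sc\text{ and }s\in\R^2.
\]
Since \(d\) is Lipschitz and \(\Sc\) is compact, \(\Theta\) attains a maximum at some \((z^*,s^*)\). Taking \(s=z\) to be a maximiser of \(d\) shows that this maximum is at least \(D/2\). If \(z\) is a corner, then \(\Theta(z,s)\leq|z-s|-|z-s|^2/D\leq D/4\) by Lemma~\ref{lem:d}, so \(z^*\) is not a corner. Moreover, \(s^*\leq z^*\). If not, we could lower a coordinate of \(s^*\) to that of \(z^*\), which does not decrease \(d\) and strictly decreases the distance to \(z^*\).

The function \(G(z)\coloneqq\frac D3\Psi(z)+\frac1D|z-s^*|^2\) is therefore minimised over \(\Sc\) at \(z^*\), and has positive partial derivatives there. Take \(I\), \(z_0\) and \(z_1\) from Lemma~\ref{lem:trap}, and let \(s_x\coloneqq z_x+(s^*-z^*)\). Then \(\uex_I(s_\bullet)=\uex_I(z_\bullet)+(s^*-z^*)\leq s^*\). By Lemma~\ref{lem:d}, there is some \(p\in I\) such that
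\[
d(s^*)\leq d(\uex_I(s_\bullet))\leq E_p(d(s_\bullet)).
\]
Since \(E_p(z_\bullet)\leq z^*\), \(0<p<1\), and \(z_0,z_1\) are not both equal to \(z^*\), Equation~\eqref{eq:Psi} gives \(E_p(\Psi(z_\bullet))<\Psi(z^*)\). Finally, \(|z_x-s_x|=|z^*-s^*|\) for both \(x\). Hence, \(E_p(\Theta(z_\bullet,s_\bullet))>\Theta(z^*,s^*)\), which contradicts maximality.
\end{proof}

\section{What Cannot Be Computed}\label{sec:negative}

We build the path for Theorem~\ref{thm:main}(ii) by forcing. A \emph{condition} is a triple \((v,j,W)\), with \(W\) open and \(\uP_j(W|v)<1\). It is a promise that the path extends \(v\), uses forecasts in \(\Rc_j\) from then on, and never enters \(W\). A condition \((v',j',W')\) \emph{strengthens} it if \(v'\) is a \(j\)-extension of \(v\), \(j'\geq j\) and \(W'\supseteq W\). This relation is transitive, and merely raising \(j\) always gives a condition.

For a functional \(\Phi\), let \(O_m\) be the open set of all \(u\) for which \(\Phi(u)\) has length at least \(m\), and let \(O_{m,y}\) be its open subset where the \(m\)-th symbol of \(\Phi(u)\) is \(y\).

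\begin{lemma}\label{lem:forcing}
Consider a functional \(\Phi\), a rational forecast \(J\notin\Tc(\Lc)\) and a natural number \(n\). Every condition \((v,j,W)\) can be strengthened to a condition \((v',j',W')\) such that \(O_m\subseteq W'\) for some \(m\), or \(U_J>n\) on some prefix of \(\Phi(v')\).
\end{lemma}

\begin{proof}
Since \(J\notin\Tc(\Lc)\), the forecast \(J\) is interior and \(\Lc\) contains no precise forecast. Choose a rational \(\epsilon\in(0,1)\) with \(d(\prof{J})>5\epsilon\). By Proposition~\ref{prop:waiting}, we can raise \(j\) so that \(d<\epsilon\) on \(\Sc_j\). Then
\begin{equation}\label{eq:gap}
\text{every }z\in\Sc_j\text{ has a coordinate }y\text{ with }z^y>\prof{J}^y+4\epsilon,
\end{equation}
since \(z\leq\prof{J}+4\epsilon\) would imply that \(d(\prof{J})\leq d(z)+4\epsilon<5\epsilon\). From now on, \(u\) ranges over the \(j\)-extensions of \(v\), and all policies are \(j\)-policies.

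If \(\uP_j(W\cup O_m|u)<1\) for some \(u\) and \(m\), then \((u,j,W\cup O_m)\) is as required. So assume that this upper probability is always \(1\).

\emph{Step 1: each output symbol gives a waiting scheme.}
Split \(W\cup O_m\) into two disjoint open sets \(W^m_0\) and \(W^m_1\), according to the shortest prefix of a situation that lies in \(W\cup O_m\). The situation goes into \(W^m_1\) if this prefix lies in \(O_{m,1}\), and into \(W^m_0\) otherwise. Then \(W^m_y\subseteq W\cup O_{m,y}\), and \((v,W^m_0,W^m_1)\) is a waiting scheme of level \(j\). We write \(z_m(u)\in\Sc_j\) for its profile at \(u\).

\emph{Step 2: choosing where to start.}
Let \(c(u)\coloneqq\uP_j(W|u)\) and \(c_*\coloneqq\inf_uc(u)<1\). Equation~\eqref{eq:least}, applied to \((c-c_*)/(1-c_*)\), gives \(c_*\leq c_*c(v)\). Since \(c(v)<1\), it follows that \(c_*=0\). Now let
\[
\Lambda_m(u)\coloneqq\Psi(z_m(u))+\frac2\epsilon c(u)\quad\text{and}\quad\Lambda_*\coloneqq\inf_u\liminf_{m\to\infty}\Lambda_m(u).
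\]
Then \(0\leq\Lambda_*\leq3/2\). Fix \(u_0\) with \(\liminf_m\Lambda_m(u_0)<\Lambda_*+\epsilon^2/8\). This bound is less than \(2\), so \(c(u_0)<\epsilon\).

\emph{Step 3: biasing one more output symbol.}
We claim that for every policy \(\pi\) from \(u_0\) and every \(m_0\), there are \(m>m_0\), \(y\in\X\) and a strict prolongation \(\pi'\) of \(\pi\) that ends in \(O_{m,y}\) with probability greater than \(\prof{J}^y+2\epsilon\).

Let \(u_\pi\) be the random situation in which \(\pi\) ends. It has finitely many possible values, so we can choose \(m>m_0\) such that \(\Lambda_m(u_0)<\Lambda_*+\epsilon^2/8\), and \(\Lambda_m(u)>\Lambda_*-\epsilon^2/8\) for all these values \(u\). Let \(Z\coloneqq z_m(u_\pi)\). By Equation~\eqref{eq:recursion}, \(E_\pi(Z)\leq z_m(u_0)\) and \(E_\pi(c(u_\pi))\leq c(u_0)\). So Equation~\eqref{eq:Psi} gives
\[
\tfrac14E_\pi\bigl(|Z-z_m(u_0)|^2\bigr)\leq\Lambda_m(u_0)-E_\pi(\Lambda_m(u_\pi))<\tfrac14\epsilon^2,
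\]
whence \(E_\pi(|Z-z_m(u_0)|)<\epsilon\). Applying Equation~\eqref{eq:gap} to \(z_m(u_0)\), we find some \(y\) with \(E_\pi(Z^y)>\prof{J}^y+3\epsilon\). Since \(Z^y=\uP_j(W^m_y|u_\pi)\), we can prolong \(\pi\) by nearly optimal policies, and obtain a policy \(\pi'\) that ends in \(W^m_y\) with probability greater than \(\prof{J}^y+3\epsilon\). It ends in \(W\) with probability at most \(c(u_0)<\epsilon\). Since \(W^m_y\subseteq W\cup O_{m,y}\), the claim follows.

\emph{Step 4: violating the frequency law.}
The property in the claim is a decidable property of the finite object \((m,y,\pi')\), because \(\Phi\) and \(\Rc_j\) are recursive and all probabilities are rational. Repeated search therefore yields a recursive sequence of such triples \((m_k,y_k,\pi_k)\), where \(m_k\) is strictly increasing and each policy strictly prolongs the previous one. Together, the \(\pi_k\) define a probability measure \(\mu\) on the prequential paths through \(u_0\).

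Some \(y\) occurs infinitely often among the \(y_k\), and the set \(M\coloneqq\{m_k\colon y_k=y\}\) is recursive. For a prequential path, consider the proportion of the first \(r\) elements \(m\) of \(M\) for which it enters \(O_{m,y}\), and let \(A\) be the limit superior of this proportion as \(r\to\infty\). By Fatou's lemma, \(A\) has expectation at least \(\prof{J}^y+2\epsilon\). Since \(A\leq1\), it follows that \(\mu(A>\prof{J}^y)\geq2\epsilon\). On the other hand, \(c\) is a non-negative supermartingale under \(\mu\), so by Ville's inequality it reaches \(1\) after \(u_0\) with probability at most \(c(u_0)<\epsilon\).

Hence, there is a path through \(u_0\), with all later forecasts in \(\Rc_j\), on which \(A>\prof{J}^y\) and on which \(c<1\) from \(u_0\) onwards. The output of \(\Phi\) on this path is infinite, because \(A>0\), and it is not \(J\)-random by Theorem~\ref{thm:known}(ii). By Theorem~\ref{thm:known}(i), \(U_J\) is unbounded on this output. So \((v',j,W)\) is as required for any sufficiently long prefix \(v'\) of the path.
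\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let \(W\) be the open set of situations that have a prefix where \(U>2\). The map that equals \(1\) on \(W\) and \(U/2\) elsewhere is a superfarthingale, so \(\uP_1(W|\square)\leq1/2\) by Equation~\eqref{eq:least}. We start from the condition \((\square,1,W)\), and strengthen it successively to carry out the following countably many tasks.
\begin{enumerate}[label=\upshape(\alph*)]
\item For each functional \(\Phi\), each rational \(J\notin\Tc(\Lc)\) and each \(n\), apply Lemma~\ref{lem:forcing}.
\item For each \(I\) in a countable dense subset of \(\Lc\) and each \(n\), raise \(j\) to at least \(n\). Then append a forecast in \(\Rc_j\) within distance \(1/n\) of \(I\), followed by an outcome that does not increase the upper probability of the current open set. Such an outcome exists by Equation~\eqref{eq:recursion}.
\end{enumerate}
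Let \(\upsilon\) be the union of the situations in these conditions. For every \(j\), all but finitely many of its forecasts lie in \(\Rc_j\), so \(\Lc(\upsilon)\subseteq\Lc\). The tasks in (b) give the converse inclusion. All its forecasts lie in \(\Rc_1\), which proves the last sentence of the theorem and shows that \(\upsilon\) is non-degenerate.

The situation of a condition lies outside its open set, and these sets only grow. So \(\upsilon\) enters none of them. In particular, \(U\leq2\) on \(\upsilon\), and \(\upsilon\) is game-random. If \(\Phi\) has an infinite output on \(\upsilon\), then \(\upsilon\) enters every \(O_m\), so the first alternative in Lemma~\ref{lem:forcing} never occurred for \(\Phi\). For every rational \(J\notin\Tc(\Lc)\), \(U_J\) is then unbounded on this output, which is therefore not \(J\)-random. Since \(\Tc(\Lc)\) is closed, \(\Sigma(\upsilon)\subseteq\Tc(\Lc)\). Part (i) gives the converse inclusion.
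\end{proof}

The open sets in our conditions need not be effective. In the first condition, we may therefore replace \(U\) by \((U+F)/2\) for any test superfarthingale \(F\), effective or not. So the theorem still holds if we require \(\upsilon\) to be game-random relative to a given oracle.

\section{Comparing Interval Forecasts}\label{sec:comparison}

\subsection{Stationary Forecasts}
For a stationary forecast, the closure in the definition of the spectrum can be dispensed with.

\begin{theorem}\label{thm:stationary}
For rational forecasts \(I\) and \(J\), with \(I\) interior, the following are equivalent:
\begin{enumerate}
\item every \(I\)-random path computes a \(J\)-random path;
\item a single Turing reduction that is total on all paths maps every \(I\)-random path to a \(J\)-random path;
\item \(J\in\Tc(\{I\})\).
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (ii) implies (i). For \(\Lc=\{I\}\), the path of Theorem~\ref{thm:main}(ii) has the form \((I,\omega_1,I,\omega_2,\dots)\), so (i) implies (iii). Assume (iii). If \(J\) is not interior, a constant reduction works. Otherwise, we can find by exhaustive search trees \(\tau_k\) over \(\{I\}\) with \(\prof{J_{\tau_k}}\leq\prof{J}+2^{-k}\). We may assume that none is a single leaf, since a leaf can be split into two leaves with the same label. The algorithm of Lemma~\ref{lem:translate} then never skips an outcome, so it is total and witnesses (ii).
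\end{proof}

We write \(I\succeq J\) when these conditions hold. In the language of mass problems, Muchnik and Medvedev reducibility agree on these classes of random paths.

\subsection{Rigidity}
The \emph{odds ratio} and the \emph{mirror image} of an interior forecast \(I=[p,q]\) are
\[
\rho(I)\coloneqq\frac{q(1-p)}{p(1-q)}\quad\text{and}\quad1-I\coloneqq[1-q,1-p].
\]
They satisfy \(\rho(1-I)=\rho(I)\). For finite trees, the inequality in the next theorem is a form of the classical bound \cite{SV,RVW}. The equality case concerns limits of ever larger trees, and needs Lemma~\ref{lem:trap} again.

\begin{theorem}\label{thm:rigid}
Let \(\Lc\) be a non-empty closed set of interior forecasts, none of them precise, and let \(R\coloneqq\min_{I\in\Lc}\rho(I)>1\). Then \(\rho(J)\geq R\) for all interior \(J\in\Tc(\Lc)\). If \(\Lc=\{I\}\) with \(I\) rational, then equality holds only for \(J=I\) and \(J=1-I\).
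\end{theorem}

\begin{proof}
The map \(g(a)\coloneqq Ra/(1+(R-1)a)\) multiplies odds by \(R\). Let \(G(z)\coloneqq z^1-g(1-z^0)\). This function is smooth near \([0,1]^2\), has positive partial derivatives there, and vanishes at the corners. For interior \(J\), \(G(\prof{J})\) has the same sign as \(\rho(J)-R\).

We claim that if \(I\in\Lc\) and \(z_0,z_1\in[0,1]^2\) satisfy \(G(z_x)\geq0\), then \(G(\uex_I(z_\bullet))\geq0\), with equality only if \(z_0=z_1\) or \(\{z_0,z_1\}=\{e_0,e_1\}\). Let \(I=[p,q]\) and \(a_x\coloneqq1-z_x^0\). After swapping \(z_0\) and \(z_1\) and mirroring \(I\) if necessary, we may assume that \(a_1\geq a_0\). Then \(1-\uex_I(z^0_\bullet)=E_p(a_\bullet)\). A direct calculation shows that \(g(E_p(a_\bullet))=E_{p'}(g(a_\bullet))\), where
\[
\frac{p'}{1-p'}=\frac p{1-p}\cdot\frac{1+(R-1)a_1}{1+(R-1)a_0}\leq\frac{Rp}{1-p}\leq\frac q{1-q}.
\]
Hence,
\[
g(E_p(a_\bullet))=E_{p'}(g(a_\bullet))\leq E_q(g(a_\bullet))\leq E_q(z^1_\bullet)\leq\uex_I(z^1_\bullet),
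\]
which is the claimed inequality. Equality requires that \(z_x^1=g(a_x)\) for both \(x\), and that \(a_0=a_1\) or \(p'=q\). The latter forces \(a_0=0\) and \(a_1=1\). This proves the claim.

By induction, \(G\geq0\) on all tree profiles. Every \(z\in[0,1]^2\) with \(d(z)\leq0\) dominates a limit of tree profiles, so \(G(z)\geq0\) as well. This proves the first statement. By Proposition~\ref{prop:waiting}, it also shows that \(G\geq0\) on \(\Sc\).

Now let \(\Lc=\Rc_j=\{I\}\), and assume that \(G(\prof{J})=0\). Since \(G\) is strictly increasing in each coordinate, \(\prof{J}\) is itself a limit of tree profiles. Every tree gives a waiting scheme with the same profile: let \(W_y\) be the set of situations whose outcomes lead to a leaf with label \(y\). So \(\prof{J}\in\Sc\), it minimises \(G\) over \(\Sc\), and it is not a corner. Lemma~\ref{lem:trap} provides \(z_0,z_1\in\Sc\), not both equal to \(\prof{J}\), with \(\uex_I(z_\bullet)\leq\prof{J}\). By the claim, \(0\leq G(\uex_I(z_\bullet))\leq G(\prof{J})=0\), so \(\uex_I(z_\bullet)=\prof{J}\). This rules out \(z_0=z_1\). Hence \(\{z_0,z_1\}=\{e_0,e_1\}\), which means that \(J=I\) or \(J=1-I\).
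\end{proof}

\begin{corollary}\label{cor:equivalence}
Two interior rational forecasts satisfy both \(I\succeq J\) and \(J\succeq I\) if and only if both are precise or \(J\in\{I,1-I\}\).
\end{corollary}

\begin{proof}
A precise interior forecast \(I\) has \(\Tc(\{I\})=\I\), and flipping all outcomes converts between \(I\) and \(1-I\). Conversely, if \(I\) is not precise, Theorem~\ref{thm:rigid} gives \(\rho(J)\geq\rho(I)>1\). It then also gives \(\rho(I)\geq\rho(J)\), and its equality case applies.
\end{proof}

In particular, for each rational \(R>1\), the rational forecasts with odds ratio \(R\) form an infinite antichain once mirror images are identified.

\subsection{Symmetric Forecasts}
For \(0<p<1/2\), let \(Q\colon[0,1]\to[0,1]\) be the success probability of bold play in red-and-black with win probability \(p\). It is a continuous, strictly increasing and singular bijection, with
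\[
Q\Bigl(\frac s2\Bigr)=pQ(s)\quad\text{and}\quad Q\Bigl(\frac{1+s}2\Bigr)=p+(1-p)Q(s).
\]
The optimality of bold play \cite{DS}, \cite[Section~7]{Bil} is the inequality
\begin{equation}\label{eq:bold}
pQ(s)+(1-p)Q(t)\leq Q\Bigl(\frac{s+t}2\Bigr)\quad\text{for }0\leq t\leq s\leq1.
\end{equation}
The boundary curve for finite trees in the next result is due to Beigi, Etesami and Gohari \cite[Appendix~A]{BEG}; we rederive it from Equation~\eqref{eq:bold}. What is new is that it governs all Turing reductions.

\begin{corollary}\label{cor:bold}
For rational \(0<p<1/2\) and a rational forecast \([a,b]\), every \([p,1-p]\)-random path computes an \([a,b]\)-random path if and only if
\[
Q^{-1}(a)+Q^{-1}(1-b)\leq1.
\]
\end{corollary}

\begin{proof}
For a tree \(\tau\) over \(\{[p,1-p]\}\), let \(\ell^1\coloneqq\min J_\tau\) and \(\ell^0\coloneqq1-\max J_\tau\), and let \(\lambda^y\) be the probability that fair coin tosses lead to a leaf with label \(y\). At an internal node, \(\ell^y\) is \(p\) times the larger plus \(1-p\) times the smaller of its values for the two subtrees. So \(\ell^y\leq Q(\lambda^y)\), by induction and Equation~\eqref{eq:bold}. Since \(\lambda^0+\lambda^1=1\), \(J_\tau\) satisfies the stated inequality. This inequality is preserved under limits and enlargements, so it holds on all of \(\Tc(\{[p,1-p]\})\).

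Conversely, for dyadic \(s\in[0,1]\), define a tree \(\tau(s)\) recursively. For \(s\in\{0,1\}\), it is a leaf with label \(s\). Otherwise, its two subtrees are \(\tau(0)\) and \(\tau(2s)\) if \(s\leq1/2\), and \(\tau(2s-1)\) and \(\tau(1)\) if \(s>1/2\). The functional equations for \(Q\) give \(J_{\tau(s)}=[Q(s),1-Q(1-s)]\). By continuity, this interval belongs to \(\Tc(\{[p,1-p]\})\) for all \(s\in[0,1]\). If the stated inequality holds, then \([a,b]\) includes it for \(s=Q^{-1}(a)\). Now apply Theorem~\ref{thm:stationary}.
\end{proof}

\begin{example}
For \(p=1/3\), we have \(Q(1/3)=1/7\) and \(Q(2/3)=3/7\). So \([1/3,2/3]\succeq[1/7,4/7]\), and no smaller interval will do. No single tree achieves this, since the endpoints of every \(J_\tau\) have a power of \(3\) as their denominator. On the other hand, \([1/3,2/3]\not\succeq[1/7,1/2]\), although the second interval is wider and has odds ratio \(6\) rather than \(4\). So neither the width nor the odds ratio determines the order.
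\end{example}

\subsection{Precise Refinements}\label{sec:refinement}
Persiau and de Cooman \cite[Section~7]{PdC} ask whether \((I_1,x_1,I_2,x_2,\dots)\) is game-random if and only if \((p_1,x_1,p_2,x_2,\dots)\) is game-random for some \(p_n\in I_n\). Their own Example~1 rules out the `if' part: it is a path that is not game-random, but becomes so when all its forecasts are replaced by \(1/2\). The `only if' part is true. Our proof adapts the familiar construction of class tests by minimising over a compact set \cite{BGHRS}.

\begin{proposition}\label{prop:refine}
If \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) is game-random, then there are endpoints \(p_n\) of \(I_n\) such that \((p_1,x_1,p_2,x_2,\dots)\) is game-random.
\end{proposition}

\begin{proof}
A \emph{refinement} of a prequential situation \(v\) is a non-degenerate situation obtained by replacing each forecast in \(v\) by one of its endpoints. A non-degenerate \(v\) has a non-empty finite set of refinements, which we can list. For \(k\geq1\), let \(U_k(u)\coloneqq1\) if \(U>2^k\) on some prefix of \(u\), and \(U_k(u)\coloneqq2^{-k}U(u)\) otherwise. This is a lower semicomputable superfarthingale with values in \([0,1]\). Let \(F_k(v)\) be the minimum of \(U_k\) over the refinements of \(v\), and let \(F_k(v)\coloneqq0\) for degenerate \(v\).

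Let \(u\) attain the minimum for \(v\), and let \(p\) be an endpoint of \(I\). If \(p\) gives \(x\) positive probability, then \(upx\) is a refinement of \(vIx\). So \(E_p(F_k(vI\,\cdot))\leq E_p(U_k(up\,\cdot))\leq F_k(v)\), and \(F_k\) is a superfarthingale. For each fixed \(v\), \(F_k(v)=O(2^{-k})\), and \(F_k(\square)=2^{-k}\). Hence, \(\sum_{k\geq1}F_k\) is a lower semicomputable test superfarthingale, so it is bounded on \(\upsilon\).

Suppose that all refinements of some \(\upsilon_{1:n}\) have a prefix where \(U>2^k\). Then \(F_k=1\) on \(\upsilon\) from time \(n\) onwards. By boundedness, this cannot happen for every \(k\). So there is some \(k\) such that each \(\upsilon_{1:n}\) has a refinement along which \(U\leq2^k\). K\H{o}nig's lemma gives an infinite such refinement, which is game-random by Theorem~\ref{thm:known}(i).
\end{proof}

So a precise explanation always exists, but it need not be accessible. If \(\Lc\) contains no precise forecast, the path \(\upsilon\) of Theorem~\ref{thm:main}(ii) computes no game-random path with a precise interior limit forecast, by Corollary~\ref{cor:second} and Theorem~\ref{thm:rigid}. In particular, it computes none of its own game-random precise refinements.

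\section{Conclusions and Future Work}

The imprecision in a game-random record can survive every algorithmic recoding of the data, and we have determined how much of it does. What can be guaranteed is fixed by finite decision trees over the limit forecasts. For a stationary imprecise forecast, the computational strength of its random paths determines the interval itself, up to mirroring.

Three questions remain. We have a closed form for \(\Tc(\{I\})\) only when \(I\) is symmetric or precise, and we do not know whether trees that imitate bold play are optimal in general. For non-stationary records, Theorem~\ref{thm:main} identifies the spectrum as a closed set, and does not say which of its boundary points are attained. Finally, we have assumed in the negative direction that the limit forecasts avoid \(0\) and \(1\). Without this assumption, the rate at which the forecasts approach these values also matters.

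\appendix
\section{A Technical Lemma}\label{sec:appendix}

\begin{lemma}\label{lem:local}
Let \(\delta>0\), and let \(G\) be twice continuously differentiable near \(z^*\in\R^2\), with both partial derivatives positive at \(z^*\). Then there are a closed axis-parallel square \(B\) centred at \(z^*\) and some \(N>0\) such that \(H\coloneqq-e^{-NG}\) satisfies \(\uex_I(H(z_\bullet))\leq H(z)\) whenever \(z,z_0,z_1\in B\), \(\uex_I(z_\bullet)\leq z\) and \(I\) has width at least \(\delta\).
\end{lemma}

\begin{proof}
Choose \(B\), \(0<\kappa\leq1\) and \(K>0\) such that, on \(B\), both partial derivatives of \(G\) lie in \([\kappa,1/\kappa]\) and \(|\Delta^{\mathsf T}\nabla^2G\,\Delta|\leq K\|\Delta\|^2\) for all \(\Delta\in\R^2\). Shrink \(B\) so that its side is at most \(4\delta\kappa^3/K\), and let \(N\coloneqq4K/\kappa^2\).

Let \(\Delta\coloneqq z_1-z_0\), \(z_t\coloneqq z_0+t\Delta\) for \(t\in[0,1]\), and \(\bar z\coloneqq\uex_I(z_\bullet)\). All these points \(z_t\) and \(\bar z\) lie in \(B\). Fix \(p\in I\), so that \(z_p\leq\bar z\leq z\). Since \(H\) is increasing on \(B\), it suffices to show that \(E_p(H(z_\bullet))\leq H(\bar z)\).

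Suppose first that \(\Delta^0\Delta^1\geq0\) or \(\min_y|\Delta^y|\leq\kappa^2\|\Delta\|/2\). Then \(|\nabla G\cdot\Delta|\geq\kappa\|\Delta\|/2\) on \(B\), so
\[
\frac{\mathrm d^2}{\mathrm dt^2}H(z_t)=Ne^{-NG(z_t)}\Bigl(\Delta^{\mathsf T}\nabla^2G(z_t)\,\Delta-N\bigl(\nabla G(z_t)\cdot\Delta\bigr)^2\Bigr)\leq0.
\]
By concavity, \(E_p(H(z_\bullet))\leq H(z_p)\leq H(\bar z)\).

In the remaining case, \(\Delta^0\) and \(\Delta^1\) have opposite signs, and both exceed \(\kappa^2\|\Delta\|/2\) in absolute value. One coordinate of \(\bar z\) is then attained at \(\max I\), and the other at \(\min I\). The two coordinates of \(\bar z-z_p\) are non-negative, and their sum is at least
\[
\bigl((\max I-p)+(p-\min I)\bigr)\min_y|\Delta^y|\geq\tfrac12\delta\kappa^2\|\Delta\|.
\]
So \(G(\bar z)\geq G(z_p)+\delta\kappa^3\|\Delta\|/2\). By Taylor's theorem and the bound on the side of \(B\),
\[
E_p(G(z_\bullet))\leq G(z_p)+\tfrac18K\|\Delta\|^2\leq G(z_p)+\tfrac12\delta\kappa^3\|\Delta\|\leq G(\bar z).
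\]
Since \(t\mapsto-e^{-Nt}\) is increasing and concave, Jensen's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEG}
S.~Beigi, O.~Etesami and A.~Gohari. Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources. \emph{SIAM Journal on Computing}, 46:1--36, 2017. Our references are to arXiv:1412.6641.

\bibitem{BGHRS}
L.~Bienvenu, P.~G\'acs, M.~Hoyrup, C.~Rojas and A.~Shen. Algorithmic tests and randomness with respect to a class of measures. \emph{Proceedings of the Steklov Institute of Mathematics}, 274:34--89, 2011.

\bibitem{Bil}
P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the American Mathematical Society}, 27:1--67, 1992.

\bibitem{DV}
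A.~P. Dawid and V.~G. Vovk. Prequential probability: principles and properties. \emph{Bernoulli}, 5:125--162, 1999.

\bibitem{dCDB}
G.~de Cooman and J.~De Bock. Randomness is inherently imprecise. \emph{International Journal of Approximate Reasoning}, 141:28--68, 2022.

\bibitem{DS}
L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.

\bibitem{GM}
N.~Greenberg and J.~S. Miller. Diagonally non-recursive functions and effective Hausdorff dimension. \emph{Bulletin of the London Mathematical Society}, 43:636--654, 2011.

\bibitem{Kautz}
S.~M. Kautz. \emph{Degrees of Random Sets}. PhD thesis, Cornell University, 1991.

\bibitem{Miller}
J.~S. Miller. Extracting information is hard: a Turing degree of non-integral effective Hausdorff dimension. \emph{Advances in Mathematics}, 226:373--384, 2011.

\bibitem{PDBdC}
F.~Persiau, J.~De Bock and G.~de Cooman. On the (dis)similarities between stationary imprecise and non-stationary precise uncertainty models in algorithmic randomness. \emph{International Journal of Approximate Reasoning}, 151:272--291, 2022.

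\bibitem{PdC}
F.~Persiau and G.~de Cooman. Imprecision in martingale-theoretic prequential randomness. \emph{Proceedings of Machine Learning Research}, 215:390--400, 2023. Our numbering follows the arXiv version of April 2023.

\bibitem{RVW}
O.~Reingold, S.~Vadhan and A.~Wigderson. A note on extracting randomness from Santha--Vazirani sources. Manuscript, 2004.

\bibitem{SV}
M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33:75--87, 1986.

\bibitem{VS}
V.~Vovk and A.~Shen. Prequential randomness and probability. \emph{Theoretical Computer Science}, 411:2632--2646, 2010.

\bibitem{ZL}
A.~K. Zvonkin and L.~A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

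\end{thebibliography}

\end{document}
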